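# Predictive Inference with Cellwise Outliers: Unbiased Detection and the Limits of Oracle Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Cellwise outliers in a test feature break the exchangeability on which conformal prediction relies. The existing remedy assumes that every outlying cell is detected, which cannot be guaranteed when the outlying values are arbitrary. We determine exactly when not knowing the contamination costs nothing asymptotically, given clean labeled data and unlabeled test rows in which at most $k$ of $d$ cells are replaced. Every feature distribution with a density falls into one of two cases. In the first, two contamination laws generate the same test rows, and no valid method always attains the oracle length. In the second, there is a bounded *unbiased detector*, and unlabeled rows calibrate prediction sets at the same parametric rate as labeled rows, with no smoothness assumption. The second case holds for an open and dense set of densities if $2k<d$, and for none if $2k\ge d$. For Gaussian features, it holds exactly when the covariance graph satisfies an explicit expansion condition. Our algorithm has finite-sample $1-\alpha$ coverage in both cases.

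## 1 Introduction

Prediction models are often trained on curated records and then applied to records in which a few entries are wrong. Conformal prediction (Vovk et al., 2005) quantifies the uncertainty of any model, but it needs calibration and test data to be exchangeable. *Cellwise outliers* (Alqallaf et al., 2009) violate this requirement. For a test point $(X,Y)\sim P$ in $\mathbb R^d\times\mathbb R$, we observe only

$$
\tilde X_j=\begin{cases}X_j,& j\notin S,\\ Z_j,& j\in S,\end{cases}\tag{1}
$$

where the mask $S$ and the values $Z_S$ are unknown and independent of $(X,Y)$. We write $Q$ for their joint law and assume only that $|S|\le k$. Masks may vary between rows, and outlying values may depend on each other and on the mask.

Peng et al. (2025) introduced this prediction problem, with the aim of obtaining valid intervals as short as those of an oracle. Their guarantees require *sure detection*: every outlying cell must be flagged. But an outlying value may look ordinary. A detector that examines cells one at a time can be sure for every $Q$ only by flagging every cell. The alternative of estimating the distribution shift is set aside in that paper as too difficult without further structure.

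We show that model (1) usually has enough structure already. Outliers that cannot be found in any single row leave a trace in a batch of rows, because they weaken the dependence between features. For example, take $d=3$, $k=1$, centered features with covariance $\Sigma$, and integrable outliers. If $\epsilon_j=Q(S=\{j\})$, then

$$
\mathbb E[\tilde X_i\tilde X_j]=(1-\epsilon_i-\epsilon_j)\Sigma_{ij},\qquad i\ne j.
$$

When the three covariances are nonzero, these equations determine all three rates. Recovering the whole of $Q$ is an infinite-dimensional inverse problem with an unknown operator. Such problems are commonly ill-posed even when their solution is unique. This one is not.

Our contributions are as follows.

1. **A dichotomy.** If $Q$ is identifiable, it has a bounded unbiased estimator based on one row, and the oracle length is attainable. If not, the oracle length is unattainable for some response (Theorems 3.4 and 3.5).
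2. **A parametric rate.** Our algorithm, `UDC`, is valid for every $P$ and $Q$. Under identifiability it matches, up to a constant, the guarantee available from *labeled* contaminated data (Theorems 4.2 and 4.3).
3. **Sharp criteria.** We characterize identifiability for all nonsingular Gaussian and Student distributions, and show that the generic threshold is $k<d/2$ (Theorems 5.1 and 5.2).

## 2 Related work

**Cellwise outliers.** Hubert et al. (2026) survey detection and robust estimation. The closest work is Peng et al. (2025). Under sure and isolated detection, they prove $1-2\alpha$ coverage for `JDI-CP` and $1-\alpha$ coverage for a conservative variant, and they compare lengths with an oracle empirically. We need neither assumption and prove optimality of the length. In exchange we use a bound $k$ and a batch of unlabeled test rows, whereas their methods work with a single row.

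**Prediction with unlabeled target data.** Tibshirani et al. (2019) and Yang et al. (2024) treat covariate shift. Model (1) changes the conditional law of the response, and its likelihood ratio need not exist. Zhou et al. (2023) identify the target law when cells are independently replaced by zero. Chen et al. (2022) identify a shift in the label and one fixed set of features under a linear independence assumption, which they note can fail beyond $d/2$ features. Here both masks and values have an arbitrary joint law.

**Network diagnosis.** Our Gaussian criterion coincides with the classical condition for locating $k$ faulty units that test one another (Preparata et al., 1967; Allan et al., 1975; see also Alon et al., 2015). Its appearance in this statistical problem seems to be new.

**Techniques.** Inverting a corruption kernel is standard for noisy labels (van Rooyen and Williamson, 2018) and resembles the use of bridge functions (Miao et al., 2018). Our certificate follows the weak-duality principle of Ji et al. (2023) and the test-then-select approach of Angelopoulos et al. (2021). The existence proof combines Hoeffding's decomposition with a Fredholm argument, by an induction over subsystems like that of many-body spectral theory. The learning step is a Monte Carlo Neumann iteration (Forsythe and Leibler, 1950). The criteria use elimination by differential operators, in the spirit of Kagan et al. (1973).

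## 3 Problem setup and oracle approach

Let $\mathcal S=\{S\subseteq[d]:|S|\le k\}$ and $N=|\mathcal S|$. A *contamination* is a pair $a=(S,z)$ with $S\in\mathcal S$ and $z\in\mathbb R^S$, and $\mathcal A$ is the set of such pairs. Write $a\circ x$ for $x$ with $x_S$ replaced by $z$. Then $\tilde X=A\circ X$, where $A\sim Q$ is independent of $(X,Y)$.

We observe $3n$ clean pairs from $P$ and $n$ unlabeled copies $\tilde X_1,\dots,\tilde X_n$ of $\tilde X$, all independent. All functions are Borel, and $\alpha\in(0,1)$.

### 3.1 Prediction rules and the oracle

A *rule* is a function $c:\mathbb R^d\times\mathbb R\to[0,1]$. It includes $y$ in the prediction set at $x$ with probability $c(x,y)$, so ordinary intervals are indicator functions. Its miscoverage, width and expected length are

$$
r(c)=1-\mathbb E\,c(\tilde X,Y),\qquad w_c(x)=\int c(x,y)\,dy,\qquad L(c)=\mathbb E\,w_c(\tilde X).
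$$

A procedure returning a rule $\hat c$ is *valid* if $\mathbb E\,r(\hat c)\le\alpha$ for every $P$ and $Q$. An oracle who knows both laws achieves

$$
L^*(P,Q)=\inf\{L(c):r(c)\le\alpha\}.
$$

This infimum includes every detect-then-impute rule. When all rows share one mask, it includes the rules that know the mask.

### 3.2 Unbiased detection

For bounded $g:\mathbb R^d\to\mathbb R$, define

$$
Tg(a)=\mathbb E\,g(a\circ X).
$$

The operator $T$ acts on a finite signed measure $h=(h_S)_{S\in\mathcal S}$ on $\mathcal A$ by $hT=\sum_S h_S\otimes P_{-S}$, where $P_{-S}$ is the law of $X_{-S}$. In particular, $QT$ is the law of $\tilde X$.

**Definition 3.1 (Identifiability).** $P_X$ is *$k$-identifiable* if $QT=Q'T$ implies $Q=Q'$.

Equivalently, $hT=0$ implies $h=0$. Indeed, such an $h$ has total mass zero, so it is a multiple of some $Q-Q'$.

A *kernel* is an operator $B\varphi(x)=\int\varphi(a)B(x,da)$ given by signed measures that depend measurably on $x$ and have uniformly bounded total variation. The supremum $\|B\|$ of these variations is its operator norm on bounded functions. Kernels are closed under composition and norm limits. Hence $\mathrm{Id}+\Delta$ has a kernel inverse whenever $\Delta$ is a kernel with $\|\Delta\|<1$.

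**Definition 3.2 (Unbiased detector).** An *unbiased detector* is a kernel $B$ with $TB=\mathrm{Id}$, that is,

$$
\mathbb E\,B(a\circ X,\cdot)=\delta_a\quad\text{for every }a\in\mathcal A.
$$

A perfect detector would return the point mass $\delta_a$. An unbiased detector returns signed weights that equal $\delta_a$ on average, however plausible the outlying values are.

**Assumption 3.3 (Density).** $P_X$ has a density $p$ with respect to a known product probability measure $\lambda=\bigotimes_j\lambda_j$.

This covers all Lebesgue densities, by taking $\lambda$ standard Gaussian, as well as categorical and mixed features.

**Theorem 3.4.** *Under Assumption 3.3, $P_X$ is $k$-identifiable if and only if it has an unbiased detector.*

Thus uniqueness implies stability. In total variation,

$$
\|Q-Q'\|\le\|B\|\,\|QT-Q'T\|.
$$

Moreover, every functional $\int\varphi\,dQ$ with $\varphi$ bounded has the bounded unbiased estimator $B\varphi(\tilde X)$. Examples are the miscoverage of any rule and the probability that a given detector misses a cell. The proof is in Appendix A.1.

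### 3.3 Necessity of identifiability

The same condition decides whether the oracle can be matched.

**Theorem 3.5.** *Let $P_X$ have a Lebesgue density, and fix $\alpha$. The following are equivalent.*

*(a) $P_X$ is $k$-identifiable.*

*(b) $P_X$ has an unbiased detector.*

*(c) Some sequence of valid procedures satisfies $L(\hat c_n)\le L^*(P,Q)+o_{\mathbb P}(1)$ for every $P_{Y|X}$ and every $Q$.*

*One sequence works in (c) for all identifiable $P_X$. If (a) fails, then (c) fails for a regression model with standard Gaussian noise, even when $P$ and the law of $\tilde X$ are known.*

The proof is in Appendix A.5.

## 4 Calibration by unbiased detection

The kernel $B$ depends on the unknown density, which cannot be estimated at any uniform rate. We show that a pilot estimate of *fixed* accuracy suffices. Split the clean data into $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each of size $n$. Let $\mathcal C$ be a library of $M$ rules with bounded widths, fixed or fitted on separate data.

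### 4.1 Certifying a rule

Each test row reveals $N$ candidates $a_{t,S}=(S,\tilde X_{t,S})$, one of which is its true contamination. We apply all of them to the clean rows. For a bounded correction $g$, put

$$
f(a;x,y)=1-c(a\circ x,y)-g(a\circ x)
$$

and

$$
\hat u(c,g)=\frac1n\sum_{t=1}^n\Big[g(\tilde X_t)+\max_{S\in\mathcal S}\frac1n\sum_{i\in\mathcal D_3}f(a_{t,S};X_i,Y_i)\Big].\tag{2}
$$

At the true mask, the two terms involving $g$ cancel in expectation. So $\hat u(c,g)$ is a conservative estimate of $r(c)$ for every $g$.

Let $\varphi_c(a)=1-\mathbb E\,c(a\circ X,Y)$. If $Tg=\varphi_c$, every term inside the maximum has mean zero. Not knowing the mask then costs only sampling error.

### 4.2 Learning the correction

The *bins of level* $\tau\in\mathbb N$ are $(-\infty,-\tau)$, $[\tau,\infty)$, and the half-open dyadic intervals of length $2^{-\tau}$ between them. A *step function* is constant on products of bins.

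Let $\hat p$ be the histogram density of the features in $\mathcal D_1$ with respect to $\lambda$. Choose its level $\tau_n\to\infty$ so that there are $o(n)$ product bins. Then $\mathbb E\|\hat p-p\|_1\to0$ under Assumption 3.3: the bias vanishes by martingale convergence, and the sampling error is at most $\sqrt{\#\text{bins}/n}$.

**Lemma 4.1.** *Finitely many linear programs based on $\mathcal D_1$ give a kernel $\hat B$ and a number $\beta\ge\|\hat B\|$ with the following property. Suppose Assumption 3.3 holds and $P_X$ has an unbiased detector of norm $\kappa$. Put $K=2^kN\kappa$. If $\|\hat p-p\|_1\le1/(4K)$, then*

$$
\beta\le2K,\qquad\|\mathrm{Id}-T\hat B\|\le\tfrac12 .
$$

We remove the remaining error by iteration. Let $n\ge4$ and $J=\lfloor\log_2n\rfloor-1$. Take disjoint folds $F_j\subseteq\mathcal D_2$ of sizes $2^j$ for $1\le j\le J$. Starting from $\psi_0=0$, define

$$
\psi_j(a)=\operatorname{clip}_{[-2,2]}\Big(\psi_{j-1}(a)+2^{-j}\sum_{i\in F_j}\big[1-c(a\circ X_i,Y_i)-\hat B\psi_{j-1}(a\circ X_i)\big]\Big).\tag{3}
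$$

The correction is $\hat g_c=\hat B\psi_J$, and it always satisfies $|\hat g_c|\le2\beta$.

> **Algorithm 1: `UDC`**
>
> **Input:** the data, a library $\mathcal C$, a level $\alpha$, and $\delta\in(0,1/2]$.
>
> 1. Set $\varepsilon=\sqrt{\log(4MN/\delta)/n}$.
> 2. Compute $\hat B$ and $\beta$ from $\mathcal D_1$, and each $\hat g_c$ from $\mathcal D_2$.
> 3. Certify $c$ if $\hat u(c,\hat g_c)+(1+8\beta)\varepsilon\le\alpha$ or $\hat u(c,0)+\varepsilon\le\alpha$.
>
> **Output:** a certified rule $\hat c$ minimizing $\sum_t w_c(\tilde X_t)$, or $\hat c\equiv1$ if none is certified.

### 4.3 Coverage and length

**Theorem 4.2.** *For every $P$ and $Q$, `UDC` satisfies $\mathbb P\{r(\hat c)\le\alpha\}\ge1-\delta$. In particular, it is valid when run at level $\alpha-\delta>0$.*

This requires neither Assumption 3.3 nor identifiability. The bound $k$ can also be relaxed. If masks larger than $k$ have probability at most $\eta$, the theorem holds after adding $(1+4\beta)\eta$ and $\eta$, respectively, to the two left-hand sides in step 3.

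**Theorem 4.3.** *Suppose Assumption 3.3 holds and $P_X$ is $k$-identifiable. Let $K$ be as in Lemma 4.1, and let $W=\max_{c\in\mathcal C}(\sup w_c-\inf w_c)$. There is an absolute constant $C$ such that, for every $P_{Y|X}$ and $Q$, with probability at least $1-\delta-\eta_n$,*

$$
L(\hat c)\le\min\big\{L(c):c\in\mathcal C,\ r(c)\le\alpha-CK\varepsilon\big\}+2W\varepsilon .
$$

*Here $\eta_n=\mathbb P\{\|\hat p-p\|_1>1/(4K)\}\to0$. Neither $K$ nor $\eta_n$ depends on $Q$, $P_{Y|X}$ or $\mathcal C$.*

With $n$ labeled contaminated rows, Hoeffding's inequality would give the same bound with an absolute constant in place of $CK$. The missing labels therefore cost only a constant factor in this guarantee. The rules may be discontinuous and $Q$ may be singular.

For example, suppose all rows share an unknown mask $\mathcal O^*\in\mathcal S$. Given a predictor $\hat\mu$ and an imputation map $\mathbf I(x,S)$ that ignores $x_S$, use the library

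$$
\hat\mu(\mathbf I(x,S))\pm q,\qquad S\in\mathcal S,\quad q\in\{1/n,2/n,\dots,n\}.
$$

Here $W=0$. Let $q^*$ be the $(1-\alpha+CK\varepsilon)$-quantile of $|Y-\hat\mu(\mathbf I(X,\mathcal O^*))|$. If $q^*\le n$, Theorem 4.3 bounds the output length by $2q^*+2/n$. This is the population length of the known-mask `Baseline` of Peng et al. (2025), up to rounding and a vanishing change of level.

The proofs are in Appendices A.2–A.4.

## 5 Identifiability of feature distributions

The *covariance graph* of $\Sigma$ joins $i\ne j$ when $\Sigma_{ij}\ne0$. Let $\Gamma(V)$ be the set of vertices outside $V$ that have a neighbor in $V$.

**Theorem 5.1.** *Let $\Sigma$ be positive definite.*

*(a) $N(\mu,\Sigma)$ is $k$-identifiable if and only if*

$$
|V|+2|\Gamma(V)|>2k\quad\text{for every nonempty }V\subseteq[d].\tag{4}
$$

*Under (4), every finite mixture of Gaussians with common covariance $\Sigma$ is also $k$-identifiable.*

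*(b) A multivariate Student distribution with scatter matrix $\Sigma$ and finite degrees of freedom is $k$-identifiable if and only if $2k<d$.*

If no correlation vanishes, (4) reads $2k<d$. For $k=1$, it says that every connected component has at least three vertices. Part (b) includes diagonal $\Sigma$, so dependence without correlation can suffice.

**Theorem 5.2.** *If $2k<d$, the $k$-identifiable densities form an open and dense subset of all Lebesgue probability densities on $\mathbb R^d$, in the $L^1$ metric. If $2k\ge d$, no distribution is $k$-identifiable.*

Together with Theorem 3.5, this shows that a generic feature distribution permits oracle efficiency exactly when fewer than half of the cells in a row can be replaced. Both theorems are proved in Appendix A.6.

## 6 Conclusion

Given unlabeled test rows, oracle efficiency under cellwise contamination is governed by the dependence between features. Identifiability is necessary, and it is sufficient for calibration at the parametric rate.

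The results have limits. The constant $K$ is not explicit and may be large, and the algorithm enumerates all $N$ masks. We make no claim of practical efficiency for large $k$ and report no experiments. Independent features are not identifiable for $k\ge1$, since a cell can be resampled unnoticed, although Theorem 4.2 still applies to them. Finally, the independence of the contamination from the clean row is essential to our arguments.

## Appendix A: Technical proofs

We use two standard inequalities.

- **McDiarmid.** If changing the $i$th independent input changes a statistic by at most $d_i$, each one-sided deviation of size $t$ from its mean has probability at most $\exp(-2t^2/\sum_i d_i^2)$.
- **Hoeffding.** A centered average of $m$ independent variables, each with range of length $\rho$, is sub-Gaussian with variance proxy $\rho^2/(4m)$. Its $L^\nu$ norm is therefore at most $\rho\sqrt{\nu/m}$ for $\nu\ge2$. The expected maximum of $N$ such averages is at most $\rho\sqrt{\log N/(2m)}$.

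### A.1 Proof of Theorem 3.4

If $TB=\mathrm{Id}$, then $Q=(QT)B$, so $P_X$ is identifiable. For the converse, we invert the fine-scale part of $T$ using subsystems with fewer outliers. What remains has finite rank.

Fix a level $\tau$. Let $E_j$ average coordinate $j$ over its bin with respect to $\lambda_j$. On a null bin, let it evaluate at a fixed point of that bin. The $E_j$ are commuting idempotent kernels of norm one. Put $\bar p=E_1\cdots E_dp$. By martingale convergence, $\|p-\bar p\|_1\to0$ as $\tau\to\infty$.

Write a function on $\mathcal A$ as $\varphi=(\varphi_S)$. For $U\in\mathcal S$, define

$$
(\Pi_U\varphi)_S=\prod_{j\in U}(\mathrm{Id}-E_j)\prod_{j\in S\setminus U}E_j\,\varphi_S\quad\text{if }S\supseteq U,
$$

and $(\Pi_U\varphi)_S=0$ otherwise. Then $\sum_U\Pi_U=\mathrm{Id}$, and $\Pi_\emptyset$ projects onto the finite-dimensional space of step functions.

Let $\mathcal A_U$ and $T_U$ be the contamination space and operator for $X_{-U}$ with at most $k-|U|$ outliers. For each $x_U$, the function

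$$
\varphi^{U,x_U}(V,z)=(\Pi_U\varphi)_{U\cup V}(x_U,z)
$$

is a step function on $\mathcal A_U$.

**Lemma A.1.** *Let $R_U$ be a kernel with $T_UR_U\psi=\psi$ for all step functions $\psi$. Define $B_U\varphi(x)=(R_U\varphi^{U,x_U})(x_{-U})$. Then $B_U$ is a kernel, and*

$$
\|B_U\|\le2^{|U|}\|R_U\|,\qquad\|TB_U-\Pi_U\|\le\|B_U\|\,\|p-\bar p\|_1 .
$$

*Proof.* $B_U$ is a composition of kernels, and $\|\Pi_U\|\le2^{|U|}$ gives the first bound. Let $a=(S,z)$. If $S\supseteq U$, then

$$
TB_U\varphi(a)=(T_UR_U\varphi^{U,z_U})(S\setminus U,z_{S\setminus U})=\Pi_U\varphi(a).
$$

Otherwise $\Pi_U\varphi(a)=0$, and we can pick $j\in U\setminus S$. We have $E_jB_U\varphi=0$, because $E_j(\mathrm{Id}-E_j)=0$ and $R_U$ acts on other coordinates. Thus $x\mapsto B_U\varphi(a\circ x)$ integrates to zero over each bin in $x_j$, and hence against $\bar p\,d\lambda$. Therefore

$$
TB_U\varphi(a)=\int B_U\varphi(a\circ x)\,(p-\bar p)(x)\,d\lambda(x),
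$$

which gives the second bound. ∎

We now use induction on $k$, for all $d$ at once. For $k=0$, let $B$ send a number to the corresponding constant function.

*Step 1: subsystems.* Let $U\in\mathcal S$ be nonempty, and suppose $hT_U=0$. Define $h'_{U\cup V}=\delta_{0_U}\otimes h_V$, with all other components zero. Then $h'T=\delta_{0_U}\otimes hT_U=0$, so $h=0$. Hence $X_{-U}$ is $(k-|U|)$-identifiable. By induction it has an unbiased detector $R_U$, which does not depend on $\tau$.

*Step 2: inversion up to finite rank.* Put $B'=\sum_{U\ne\emptyset}B_U$. By Lemma A.1, for large enough $\tau$,

$$
TB'=\mathrm{Id}+\Delta-\Pi_\emptyset,\qquad\|\Delta\|\le\tfrac12 .
$$

With $B''=B'(\mathrm{Id}+\Delta)^{-1}$ and $F=\Pi_\emptyset(\mathrm{Id}+\Delta)^{-1}$, we obtain $TB''=\mathrm{Id}-F$.

*Step 3: the finite-rank part.* Let $m_i(\varphi)$ be the value of $F\varphi$ on the $i$th product bin of $\mathcal A$. These finitely many signed measures are linearly independent, since $F$ maps onto the step functions. By identifiability, the measures $m_iT$ are also linearly independent. So there are bounded functions $g_l$ with $m_i(Tg_l)=\mathbf 1\{i=l\}$.

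The kernel $G\varphi=\sum_lm_l(\varphi)g_l$ satisfies $F(\mathrm{Id}-TG)=0$. Setting $B=G+B''(\mathrm{Id}-TG)$ gives

$$
TB=TG+(\mathrm{Id}-F)(\mathrm{Id}-TG)=\mathrm{Id}.\qquad∎
$$

### A.2 Proof of Lemma 4.1

Let $\hat T$ and $\hat T_U$ be the operators of the law $\hat p\,d\lambda$. On step functions of level $\tau_n$, each $\hat T_U$ is a finite matrix. For every $U\in\mathcal S$, including $\emptyset$, choose a right inverse matrix $R_U$ with the smallest maximum absolute row sum. This is a linear program. Regard $R_U$ as a kernel by evaluating its argument at one point of each product bin. Set

$$
\hat B=\sum_{U\in\mathcal S}B_U,\qquad\beta=\sum_{U\in\mathcal S}2^{|U|}\|R_U\|.
$$

Since $\hat p$ is a step function, Lemma A.1 gives $\hat T\hat B=\mathrm{Id}$ and $\|\hat B\|\le\beta$. If a program is infeasible, or an observation falls in a $\lambda$-null bin, set $\hat B=0$ and $\beta=0$ instead.

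Now suppose $\|B\|=\kappa$, $TB=\mathrm{Id}$ and $\|\hat p-p\|_1\le1/(4K)$. Then $\|\hat T-T\|\le1/(4K)$, so $\|\hat TB-\mathrm{Id}\|\le1/4$. Hence $B'=B(\hat TB)^{-1}$ satisfies $\hat TB'=\mathrm{Id}$ and $\|B'\|\le2\kappa$.

Given a step function $\psi$ on $\mathcal A_U$, put $\varphi(S,z)=\psi(S\setminus U,z_{S\setminus U})$ for $S\supseteq U$, and $\varphi(S,z)=0$ otherwise. The function $g=(B'\varphi)(0_U,\cdot)$ satisfies $\hat T_Ug=\psi$. Let $\bar g=\prod_{j\notin U}E_jg$. The marginals of the histogram law are invariant under bin averaging, so

$$
(\hat T_U\bar g)_V=\prod_{j\in V}E_j\,(\hat T_Ug)_V=\psi_V .
$$

Thus $\psi\mapsto\bar g$ is a right inverse matrix of norm at most $2\kappa$. All programs are feasible, and $\beta\le2K$. Finally,

$$
\|\mathrm{Id}-T\hat B\|=\|(\hat T-T)\hat B\|\le\tfrac12.\qquad∎
$$

### A.3 Proof of Theorem 4.2

Condition on $\mathcal D_1$ and $\mathcal D_2$. Fix $c$ and $g$ with $|g|\le b$, so that $f\in[-b,1+b]$. Put $\nu=n\varepsilon^2=\log(4MN/\delta)>2$.

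Let $A_t$ be the true contamination of row $t$. It is one of the candidates in (2), so

$$
\hat u(c,g)\ge\hat u_0:=\frac1n\sum_tg(\tilde X_t)+\frac1{n^2}\sum_{t}\sum_{i\in\mathcal D_3}f(A_t;X_i,Y_i).
$$

The pair $(A_t\circ X_i,Y_i)$ has the law of $(\tilde X,Y)$, and hence $\mathbb E\hat u_0=r(c)$. The statistic $\hat u_0$ has $2n$ independent inputs, $(A_t,\tilde X_t)$ and $(X_i,Y_i)$. Changing one changes it by at most $(1+4b)/n$. By McDiarmid's inequality,

$$
\mathbb P\{\hat u(c,g)+(1+4b)\varepsilon<r(c)\}\le e^{-\nu}.
$$

Apply this to the $2M$ pairs in step 3, with $b=2\beta$ or $b=0$. With probability at least $1-\delta$, every certified rule has $r(c)\le\alpha$. The default rule has $r=0$.

If some masks exceed $k$, replace $f(A_t;\cdot)$ by its lower bound $-b$ for those rows. The bounded differences are unchanged, and the mean falls by at most $(1+2b)\eta$. This proves the stated extension. ∎

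### A.4 Proof of Theorem 4.3

Condition on $\mathcal D_1$, on the event in Lemma 4.1. Let $c$ attain the minimum in the theorem; if the set is empty there is nothing to prove. Put $\rho=1+4\beta$. Since $\kappa\ge1$, we have $\rho\le9K$.

*Step 1: the iteration.* The function $\psi^*=(T\hat B)^{-1}\varphi_c$ satisfies $|\psi^*|\le2$, so clipping cannot increase the distance to it. Before clipping, the update (3) minus $\psi^*(a)$ equals

$$
(\mathrm{Id}-T\hat B)(\psi_{j-1}-\psi^*)(a)+\xi_j(a).
$$

Given the earlier folds, $\xi_j(a)$ is a centered average of $2^j$ independent variables with range of length $\rho$.

Let $e_j=\sup_a\|\psi_j(a)-\psi^*(a)\|_{L^\nu}$, where the norm is over $\mathcal D_2$. The supremum is outside the norm, so no uniform law of large numbers is needed. Minkowski's integral inequality, applied to the kernel $\mathrm{Id}-T\hat B$, gives

$$
e_j\le\tfrac12e_{j-1}+\rho\sqrt\nu\,2^{-j/2},\qquad e_0\le2.
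$$

As $2\sqrt2+1<4$, induction yields $e_j\le4\rho\sqrt\nu\,2^{-j/2}$. Since $2^J>n/4$, we get $e_J\le8\rho\varepsilon$. Now $\varphi_c-T\hat g_c=T\hat B(\psi^*-\psi_J)$ and $\|T\hat B\|\le3/2$. Hence

$$
\sup_a\|(\varphi_c-T\hat g_c)(a)\|_{L^\nu}\le12\rho\varepsilon .
$$

For a fresh row $\tilde X$, define

$$
D=\mathbb E_{\tilde X}\max_{S\in\mathcal S}\big|(\varphi_c-T\hat g_c)(S,\tilde X_S)\big|.
$$

Jensen's inequality gives $\mathbb ED^\nu\le N(12\rho\varepsilon)^\nu$, and $N\le e^\nu$. By Markov's inequality, $D\le12e^2\rho\varepsilon\le89\rho\varepsilon$ with probability at least $1-e^{-\nu}$.

*Step 2: certification.* Condition also on $\mathcal D_2$. We have

$$
\mathbb E\hat g_c(\tilde X)=\int T\hat g_c\,dQ\le\int\varphi_c\,dQ+D=r(c)+D.
$$

Given $\tilde X_t$, the inner averages in (2) have means $(\varphi_c-T\hat g_c)(a_{t,S})$. The bound on the expected maximum therefore gives

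$$
\mathbb E\hat u(c,\hat g_c)\le r(c)+2D+\rho\varepsilon.
$$

The statistic $\hat u$ has the same bounded differences as $\hat u_0$. Except with probability $e^{-\nu}$, it exceeds its mean by at most $(1+8\beta)\varepsilon\le2\rho\varepsilon$. On both events,

$$
\hat u(c,\hat g_c)+(1+8\beta)\varepsilon\le r(c)+183\rho\varepsilon\le r(c)+1647K\varepsilon .
$$

So $c$ is certified if we take $C=1647$.

*Step 3: selection.* Except with probability $2Me^{-2\nu}$, every empirical length is within $W\varepsilon$ of its mean. Then $L(\hat c)\le L(c)+2W\varepsilon$. The three exceptional probabilities sum to less than $\delta$. ∎

### A.5 Proof of Theorem 3.5

Theorem 3.4 gives (a)⇔(b).

*(a) implies (c).* Enumerate the rational-valued step rules on $\mathbb R^{d+1}$, of all levels, that have bounded support. Let $\mathcal C_n$ consist of the first $M_n$, where $M_n\to\infty$ so slowly that $M_n\le n$ and $W=O(n^{1/4})$. Run `UDC` with standard Gaussian $\lambda$, with $\delta=\alpha/(2n)$, and at level $\alpha-\delta$. This procedure is valid and does not depend on $P_X$.

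Fix $\zeta>0$. For large $m$, the rule $\mathbf 1\{|y|\le m\}$ has finite length and miscoverage below $\alpha$. Mixing a nearly optimal rule with a small amount of this one gives a rule with $r<\alpha$ and $L<L^*+\zeta$.

Approximate that rule by an enumerated step rule in $L^1$ of the Radon measure $\mathrm{Law}(\tilde X,Y)+\mathrm{Law}(\tilde X)\otimes dy$. A close enough approximation preserves both strict inequalities, and it belongs to $\mathcal C_n$ for large $n$. Theorem 4.3 now gives $\mathbb P\{L(\hat c_n)\le L^*+2\zeta\}\to1$.

*(c) implies (a).* Suppose $Q_0\ne Q_1$ give the same law $\tilde P$ of $\tilde X$. The marginals of $X$ are continuous, so the mask almost surely equals $\{j:\tilde X_j\ne X_j\}$. Thus $(\tilde X,X)$ determines $A$, and its two joint laws differ. There is therefore a Borel set $H$ such that the functions

$$
m_i(x)=\mathbb P_{Q_i}(X\in H\mid\tilde X=x),\qquad i=0,1,
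$$

differ on a set of positive $\tilde P$-measure.

Let $s=(1-\alpha)/2$ and $Y=s\mathbf 1\{X\in H\}+\xi$, where $\xi$ is independent standard normal with density $\phi$. Under $Q_i$, the conditional density of $Y$ given $\tilde X=x$ is

$$
f_i(x,y)=(1-m_i(x))\phi(y)+m_i(x)\phi(y-s).
$$

It is analytic and nonconstant in $y$, so its level sets are null. Choose $t_i>0$ such that $c_i=\mathbf 1\{f_i>t_i\}$ has miscoverage $r_i(c_i)=\alpha$ under $Q_i$. Every rule $c$ of finite length satisfies

$$
\iint|c-c_i|\,|f_i-t_i|\,dy\,d\tilde P=r_i(c)-\alpha+t_i\{L(c)-L(c_i)\}.\tag{5}
$$

In particular, $L(c_i)=L^*(P,Q_i)$.

Assume (c). The law of $\hat c_n$ and the functional $L$ are the same under $Q_0$ and $Q_1$, even if the procedure is given $P$ and $\tilde P$. Choose $\zeta_n\to0$ such that the events $\Omega_n=\{L(\hat c_n)\le\min_iL(c_i)+\zeta_n\}$ have probability tending to one. The deterministic rules $\bar c_n=\mathbb E[\hat c_n\mathbf 1_{\Omega_n}]$ satisfy, for both $i$,

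$$
L(\bar c_n)\le L(c_i)+\zeta_n,\qquad r_i(\bar c_n)\le\alpha+o(1).
$$

By (5), a subsequence converges almost everywhere to both $c_0$ and $c_1$. So $c_0=c_1$ almost everywhere.

Next, $t_i<\phi(s)$. Otherwise $c_i(x,\cdot)$ would vanish outside $(-s,2s)$, and its coverage would be at most $3s\phi(0)<1-\alpha$. Since $f_i(x,0)\ge\phi(s)$, each set $\{y:f_i(x,y)>t_i\}$ is nonempty, bounded and open.

For almost every $x$, the two sets therefore have the same infimum $y_1$ and supremum $y_2>y_1$. By continuity, $f_i(x,y_1)=f_i(x,y_2)$. Hence

$$
(1-m)\{\phi(y_1)-\phi(y_2)\}+m\{\phi(y_1-s)-\phi(y_2-s)\}=0
$$

for both $m=m_0(x)$ and $m=m_1(x)$. Where these values differ, both braces must vanish. This gives $y_1+y_2=0$ and $y_1+y_2=2s$, a contradiction. ∎

### A.6 Proofs of Theorems 5.1 and 5.2

**Necessity.** Suppose $X$ is Gaussian and $V$ violates (4). Split $V$ into $V_0$ and $V_1$, each of size at most $\lceil|V|/2\rceil$. Let $Q_i$ replace $X_{V_i}$ by an independent copy and set the cells in $\Gamma(V)$ to zero. The two masks differ and have size at most $k$.

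The vector $X_V$ is independent of the coordinates outside $V\cup\Gamma(V)$. So both contaminations give the law

$$
P_{V_0}\otimes P_{V_1}\otimes\delta_{0_{\Gamma(V)}}\otimes P_{-(V\cup\Gamma(V))}.
$$

For $V=[d]$, this construction applies to every distribution. Thus no distribution is identifiable when $2k\ge d$.

**An elimination lemma.** Below, $p_{-S}$ is the Lebesgue density of $X_{-S}$, viewed as a function on $\mathbb R^d$.

**Lemma A.2.** *Suppose that each $S\in\mathcal S$ has two families of smooth functions, $\mathcal F_S$ and $\mathcal R_S$, both containing $p_{-S}$, such that:*

1. *$\mathcal F_S$ is a linear space closed under differentiation and multiplication by polynomials.*
2. *If $f\in\mathcal R_S$, then $f(x_S,\cdot)\not\equiv0$ for every $x_S$.*
3. *For $S,O\in\mathcal S$ with $S\not\subseteq O$, every finite subset of $\mathcal F_S$ is annihilated by some operator $D=\sum_i\pi_i(x)\partial_v^i$, with polynomial coefficients and $v\notin S\cup O$, such that $D\mathcal R_O\subseteq\mathcal R_O$.*

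*Then $P_X$ is $k$-identifiable.*

*Proof.* Suppose $hT=0$ and $h\ne0$. Choose an inclusion-minimal $O$ with $h_O\ne0$. Regard $H_S=h_S\otimes dx_{-S}$ as a Schwartz distribution on $\mathbb R^d$. Then $\partial_vH_S=0$ for $v\notin S$. The equation $\sum_Sp_{-S}H_S=0$ has the form

$$
fH_O+\sum_{S\not\subseteq O}\sum_\omega f_{S,\omega}\,\partial^\omega H_S=0,\qquad f\in\mathcal R_O,\quad f_{S,\omega}\in\mathcal F_S,\tag{6}
$$

with finitely many multi-indices $\omega$.

Pick a mask $S$ that occurs in the sum, and apply an operator $D$ from condition 3 that annihilates all the $f_{S,\omega}$. Since $v\notin S$, the terms of $S$ disappear. Since $v\notin O$, the first term becomes $(Df)H_O$. By Leibniz's rule and condition 1, the other terms keep their form. So (6) holds with one mask fewer.

Repeating this gives $fH_O=0$ for some $f\in\mathcal R_O$. Hence $\iint|f|\,dx_{-O}\,d|h_O|=0$. By condition 2 the inner integral is positive for every $x_O$, so $h_O=0$. This is a contradiction. ∎

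**Gaussian mixtures.** Assume (4). Let $\mathcal E$ be the space of finite sums $\sum_\theta\pi_\theta(x)e^{\theta\cdot x}$, with polynomials $\pi_\theta$ and $\theta\in\mathbb R^d$. Such a sum, with distinct exponents, vanishes identically only if every $\pi_\theta$ does. Put

$$
q_S(x)=\tfrac12x_{-S}^\top(\Sigma_{-S,-S})^{-1}x_{-S},\qquad\mathcal F_S=\mathcal E\,e^{-q_S}.
$$

Let $\mathcal R_S$ consist of the members of $\mathcal F_S$ that satisfy condition 2. Both families contain $p_{-S}$, and condition 1 is clear.

Fix $S\not\subseteq O$. Label the blocks $[d]\setminus(S\cup O)$, $S\setminus O$ and $O\setminus S$ by $0$, $1$ and $2$. At least one of $\Sigma_{01},\Sigma_{02}$ is nonzero. Otherwise $V=S\triangle O$ would satisfy $\Gamma(V)\subseteq S\cap O$, giving $|V|+2|\Gamma(V)|\le|S|+|O|\le2k$.

Write $\Sigma_{0|i}=\Sigma_{00}-\Sigma_{0i}\Sigma_{ii}^{-1}\Sigma_{i0}$, omitting terms for an empty block. Then

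$$
\nabla_0(q_S-q_O)=\Sigma_{0|2}^{-1}(x_0-\Sigma_{02}\Sigma_{22}^{-1}x_2)-\Sigma_{0|1}^{-1}(x_0-\Sigma_{01}\Sigma_{11}^{-1}x_1).
$$

If $\Sigma_{01}\ne0$, this depends on $x_1$. If $\Sigma_{01}=0$, then $\Sigma_{0|2}\ne\Sigma_{00}=\Sigma_{0|1}$, so it depends on $x_0$. In either case there is a coordinate $v$ in block $0$ for which the linear form $\ell=\partial_v(q_S-q_O)$ is nonconstant in $x_{-O}=(x_0,x_1)$.

For $t\in\mathbb R$, let $D_t=\partial_v+\partial_vq_S-t$. Then

$$
D_t(fe^{-q_S})=(\partial_vf-tf)e^{-q_S},\qquad D_t(fe^{-q_O})=(\partial_vf+(\ell-t)f)e^{-q_O}.
$$

By the first identity, a finite product of operators $D_t$ annihilates any given finite subset of $\mathcal F_S$.

In the second identity, fix $x_O$ and expand $f(x_O,\cdot)$ with distinct exponents. A nonzero coefficient $\pi_\theta$ becomes $\partial_v\pi_\theta+(\theta_v+\ell-t)\pi_\theta$. This has degree $\deg\pi_\theta+1$, so it is nonzero. Hence $D_t\mathcal R_O\subseteq\mathcal R_O$, and Lemma A.2 completes the proof of Theorem 5.1(a).

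**Student distributions.** Assume $2k<d$, and translate the location to zero. Then $p_{-S}$ is proportional to $w_S^{-\gamma_S}$, where $\gamma_S>0$ and $w_S$ is a positive constant plus $q_S$. The quadratic $w_S$ has no real zero, so it is irreducible, and hence prime, in $\mathbb R[x_{-S}]$.

Let $\mathcal F_S$ consist of the functions $fw_S^{-\gamma}$, with $f$ a polynomial and $\gamma-\gamma_S$ a nonnegative integer. Let $\mathcal R_S$ consist of those having such a representation in which $w_S$ does not divide $f(x_S,\cdot)$ for any $x_S$. Conditions 1 and 2 hold.

Fix $S\not\subseteq O$ and choose $v\notin S\cup O$. Write a finite subset of $\mathcal F_S$ with a common exponent $\gamma$, and take $m\ge1$ larger than the degrees of all its numerators. It is annihilated by

$$
Du=w_S^{m-\gamma}\,\partial_v^m(w_S^\gamma u).
$$

This operator has polynomial coefficients and leading term $w_S^m\partial_v^m$. It maps $fw_O^{-\gamma'}\in\mathcal R_O$ to $f_1w_O^{-\gamma'-m}$, where

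$$
f_1\equiv(-1)^m\gamma'(\gamma'+1)\cdots(\gamma'+m-1)\,f\,w_S^m(\partial_vw_O)^m\pmod{w_O}.
$$

Fix $x_O$. The prime $w_O$ divides neither $f(x_O,\cdot)$ nor the nonzero linear form $\partial_vw_O$. It also does not divide $w_S(x_O,\cdot)$, because that nonzero polynomial is free of the variables in $S\setminus O$, on which $w_O$ depends. So $w_O$ does not divide $f_1(x_O,\cdot)$. Condition 3 holds, and Theorem 5.1(b) follows. ∎

**Openness and density.** Suppose the density $p$ is identifiable, and let $B$ be the unbiased detector given by Theorem 3.4. If $\|p'-p\|_1<1/\|B\|$, the operator $T'$ of $p'$ satisfies $\|T'B-\mathrm{Id}\|<1$. Then $B(T'B)^{-1}$ is an unbiased detector for $p'$. So the identifiable densities form an open set.

If $2k<d$, choose a positive definite $\Sigma$ with no zero entry. Every multiple $\sigma^2\Sigma$ satisfies (4). Finite location mixtures of $N(0,\sigma^2\Sigma)$, over all $\sigma>0$, are $L^1$-dense among probability densities: convolve with a narrow Gaussian and discretize the mixing law. Each is identifiable by Theorem 5.1(a). This completes the proof of Theorem 5.2. ∎
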